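# RATES OF CONVERGENCE OF THE TIME-DISCRETIZED MONOTONIC SCHEMES WITHOUT LARGE PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-discretized monotonic schemes of bilinear quantum control converge to critical points (Salomon [*ESAIM: M2AN* (2007) 77–93]). The known rate depends on an undetermined Łojasiewicz exponent, and is guaranteed to be linear only when the penalization parameter $\alpha$ is large. For bounded dipole and observable operators, we prove three results that need no lower bound on $\alpha>0$. First, for all data, one of the first $K$ iterates has a gradient of size $O((\log K)^\nu/K)$, with constants independent of the time and space discretizations. This is optimal up to the logarithm. Second, if the dipole has finite spectrum, as in every finite-dimensional space discretization, convergence is linear for all $\alpha$ outside a finite set or a sequence tending to zero. Third, for every $\alpha$, an essentially self-adjoint internal Hamiltonian and a generic initial state or observable, convergence is linear with a ratio independent of the time step.

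**Mathematics Subject Classification.** 49J20, 65K10, 68W40.

*Keywords and phrases.* Quantum control, monotonic schemes, linear convergence, mesh independence, Ax–Schanuel theorem.

## INTRODUCTION

The monotonic algorithms of Tannor *et al.* [18] and of Zhu and Rabitz [20], unified by Maday and Turinici [14], are standard tools for computing laser fields that steer a quantum system. In the usual model, the wavefunction obeys
$$i\partial_t\psi=(H_0+V-\mu\varepsilon(t))\psi,\qquad \psi(0)=\psi_{init},$$
where $H_0$ is the kinetic energy, $V$ the potential and $\mu$ the dipole moment. Given an observable $O\ge0$ and $\alpha>0$, one seeks a field $\varepsilon$ that maximizes
$$\langle\psi(T)|O|\psi(T)\rangle-\alpha\int_0^T\varepsilon(t)^2\,dt .$$

Maday, Salomon and Turinici [13] gave time discretizations of these algorithms that remain monotonic. Salomon [15, Thms. 4.5 and 5.1] proved that the discrete fields converge to a critical point, at a rate given by the Łojasiewicz exponent of the limit. That argument does not control how the exponent and the constants depend on the discretization. It yields a linear rate when
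$$\alpha>\Lambda:=2T\|\mu\|_*^2\|O\|_*,\tag{1}$$
where $\|\cdot\|_*$ is the operator norm. Under (1) the functional is strictly concave. The experiment in [15, Sect. 5.2] shows linear convergence far outside this regime, and its explanation is left open there.

The time-continuous schemes were studied by Ito and Kunisch [9] and by Baudouin and Salomon [4]. The criterion in [4] for an invertible Hessian is again a large penalization, $\alpha>3\Lambda$. For unpenalized sequential updates, Schirmer and de Fouquieres [16] showed that the discrete fields converge or tend to infinity.

We keep the assumption of [15] that $\mu$ and $O$ are bounded, and prove the following without (1).

* **All data (Theorem 4.3).** The first $K$ steps have total length at most $C(\log K)^\nu$, and one of the first $K$ gradients has norm at most $C(\log K)^\nu/K$. The constants are independent of the time step, the space discretization, the Hamiltonian and the initial state. Monotonicity alone gives $C\sqrt K$ and $C/\sqrt K$.
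* **Dipoles with finite spectrum (Theorem 5.4).** The critical set is finite for every $\alpha>0$. Outside a set of values of $\alpha$ that can accumulate only at $0$, the schemes converge linearly from every initial field. The physical data and the time step are arbitrary. This covers every fully discretized problem, and so accounts for the behavior observed in [15], up to these exceptional values.
* **Generic data (Theorem 5.8).** Let $\alpha>0$ be arbitrary and $H_0+V$ essentially self-adjoint. For an open dense set of initial states, or of observables, convergence is linear with a ratio independent of the time step and of the initial field.

Examples show that the order $1/K$ in the first result is optimal. They also show that neither the exceptional values nor the spectral assumption can be dropped from the second.

Several ideas come from other work. The first result combines a finite-dimensional reduction of the kind used by Simon [17] with Yomdin's approach to near-critical values [19], applied to Taylor polynomials as in Donaldson [7]. For a fixed definable function, length bounds for gradient flows and gradient descent are due to Kurdyka [11] and Josz [10]. The second result rests on Ax's transcendence theorem [2], which Améndola and Rodriguez [1] recently used to prove that Gaussian mixtures have finitely many modes. Sard's theorem does not suffice there, because varying a scalar quadratic penalty need not remove degeneracy [5]. The third result uses parametric transversality (see [6] for its use in finite-dimensional optimal control) and a variant of the compactness argument of Ball, Marsden and Slemrod [3].

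Section 1 fixes the discrete problem, and Section 2 bounds the derivatives of the cost functional. Section 3 recalls the schemes and their two basic inequalities. The uniform estimate is proved in Section 4 and the linear rates in Section 5. Section 6 contains the examples, and the appendix treats the explicit scheme.

## 1. THE DISCRETE CONTROL PROBLEM

Let $\mathcal H$ be a separable complex Hilbert space, such as $L^2(\Omega)$ or a space discretization of it. Its inner product is antilinear in the first argument, and $\langle f|X|g\rangle=\langle f,Xg\rangle$. Throughout the paper:

* $H_0$ and $V$ are self-adjoint;
* $\mu$ and $O$ are bounded and self-adjoint, $O\geq 0$, and $\mu$ commutes with $e^{-itV}$ for all $t$;
* $\psi_{init}$ is a unit vector, and $\alpha,T>0$.

For an integer $N\ge1$, let $h=T/N$ be the time step and set
$$A=e^{-ihH_0/2},\qquad P(x)=A\,e^{-ihV}e^{ihx\mu}A .$$
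A field $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{N-1})\in\mathbb R^N$ determines a state by Strang splitting:
$$\psi^\varepsilon_0=\psi_{init},\qquad \psi^\varepsilon_{j+1}=P(\varepsilon_j)\psi^\varepsilon_j .$$

We equip $\mathbb R^N$ with the inner product $\varepsilon\cdot\varepsilon'=h\sum_j\varepsilon_j\varepsilon_j'$. Norms, gradients and Hessians refer to this product. The cost functional, called $J_{\Delta T}$ in [15], is
$$J(\varepsilon)=F(\varepsilon)-\alpha\|\varepsilon\|^2,\qquad F(\varepsilon)=\langle\psi_N^\varepsilon|O|\psi_N^\varepsilon\rangle .$$
Its set of critical points is denoted by $\mathcal C$. We call $J$ a *Morse function* if $\nabla^2J$ is invertible at every point of $\mathcal C$.

## 2. DERIVATIVES OF $J$

The Hilbert–Schmidt norm $\|\cdot\|_{HS}$ of a tensor is the Euclidean norm of its entries in an orthonormal basis. In this norm, the derivatives of $F$ have bounds independent of $N$.

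**Lemma 2.1.** *For all $\varepsilon\in\mathbb R^N$ and $n\ge0$,*
$$\|D^nF(\varepsilon)\|_{HS}\le\|O\|_*\big(2\sqrt T\|\mu\|_*\big)^n .\tag{2}$$

*Proof.* Each partial derivative inserts a factor $ih\mu$ into a product of unitary operators. Hence
$$\|\partial_{j_1}\cdots\partial_{j_n}\psi_N^\varepsilon\|\le(h\|\mu\|_*)^n.\tag{3}$$
By Leibniz's rule, $|\partial_{j_1}\cdots\partial_{j_n}F|\le\|O\|_*(2h\|\mu\|_*)^n$. If $(e_j)$ is the canonical basis, then $(e_j/\sqrt h)$ is orthonormal. In this basis $D^nF$ has $N^n$ entries, each bounded by $\|O\|_*(2\sqrt h\|\mu\|_*)^n$. Since $Nh=T$, (2) follows. $\square$

In particular, $F$ extends to an entire function on $\mathbb C^N$, and $\|\nabla^2F\|_*\le2\Lambda$ on $\mathbb R^N$. Thus $\nabla J$ is Lipschitz with constant $L=2\Lambda+2\alpha$, and $J$ is Morse when $\alpha>\Lambda$. Moreover,
$$\|\nabla J(\varepsilon)\|\ge2\alpha\|\varepsilon\|-2\sqrt T\|\mu\|_*\|O\|_* .\tag{4}$$
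So $\mathcal C$ is compact. It is nonempty because $J$ attains its maximum.

## 3. THE IMPLICIT MONOTONIC SCHEMES

### 3.1. Definition

Fix $\delta,\eta\in[0,2)$, not both zero, and put
$$\mu^*(x)=\int_0^1\mu\, e^{-isxh\mu}\,ds .$$
Given a field $\varepsilon^k$ with state $\psi^k$, one iteration consists of two sweeps. The first starts from $\chi^k_N=O\psi_N^k$ and computes, for $j=N-1,\dots,0$,
$$\begin{cases}\tilde\varepsilon^k_j=(1-\eta)\varepsilon_j^k-\dfrac\eta\alpha\operatorname{Im}\langle A^{-1}\chi^k_{j+1}|\mu^*(\varepsilon_j^k-\tilde\varepsilon_j^k)|A^{-1}\psi_{j+1}^k\rangle,\\[4pt] \chi_j^k=P(\tilde\varepsilon_j^k)^{-1}\chi_{j+1}^k .\end{cases}\tag{5}$$
The second starts from $\psi_0^{k+1}=\psi_{init}$ and computes, for $j=0,\dots,N-1$,
$$\begin{cases}\varepsilon^{k+1}_j=(1-\delta)\tilde\varepsilon_j^k-\dfrac\delta\alpha\operatorname{Im}\langle A\chi^k_{j}|\mu^*(\tilde\varepsilon_j^k-\varepsilon_j^{k+1})|A\psi_{j}^{k+1}\rangle,\\[4pt] \psi_{j+1}^{k+1}=P(\varepsilon_j^{k+1})\psi_j^{k+1}.\end{cases}\tag{6}$$

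Each scalar equation has a solution, since its right-hand side is a bounded continuous function of the unknown. If there are several, any of them may be chosen. We call the resulting sequence $(\varepsilon^k)_{k\ge0}$ a *monotonic sequence*. These are the implicit schemes of [13, 15]. There $\tilde\varepsilon^0$ is also prescribed, and one obtains a monotonic sequence by dropping the first term.

### 3.2. Increase of the cost and size of the gradient

Write
$$J_k=J(\varepsilon^k),\qquad D_k=\|\tilde\varepsilon^k-\varepsilon^k\|+\|\varepsilon^{k+1}-\tilde\varepsilon^k\| .$$
The next lemma is a variant of identity (21) and Lemma 3.4 of [15]. We include the proof because the uniformity of the constants is essential.

**Lemma 3.1.** *Let $\bar\omega=\max(\delta,\eta)$, $a=\alpha(1/\bar\omega-1/2)$ and $\lambda=2\alpha/\bar\omega+2\alpha+\Lambda$. Every monotonic sequence satisfies*
$$J_{k+1}-J_k\ge aD_k^2,\qquad\|\nabla J(\varepsilon^k)\|\le\lambda D_k .\tag{7}$$

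*Proof.* Set $f_k(u)=2\operatorname{Re}\langle O\psi_N^k,\psi_N^u\rangle$ and $\mathcal L_k(u)=f_k(u)-\alpha\|u\|^2$. Then
$$J(u)-J_k=\mathcal L_k(u)-\mathcal L_k(\varepsilon^k)+\langle\psi_N^u-\psi_N^k|O|\psi_N^u-\psi_N^k\rangle.\tag{8}$$

The sweeps transform $\varepsilon^k$ into $\varepsilon^{k+1}$ one coordinate at a time. Consider one such step, from $w$ to $w+de_j$, with parameter $\omega\in\{\eta,\delta\}$. We have
$$P(y+x)=Ae^{ihx\mu}A^{-1}P(y)=P(y)A^{-1}e^{ihx\mu}A.$$
It follows that $f_k(w+xe_j)=2\operatorname{Re}\langle\chi|e^{ihx\mu}|\psi\rangle$, where $\chi,\psi$ are the two vectors in the bracket of (5) or (6). The update can therefore be written
$$2\alpha d=\omega(\bar g-2\alpha w_j),\qquad\bar g=\int_0^1(\nabla f_k)_j(w+sde_j)\,ds .$$
If $\omega=0$, then $d=0$. Otherwise the step increases $\mathcal L_k$ by
$$hd(\bar g-2\alpha w_j)-\alpha hd^2=\alpha(2/\omega-1)hd^2\ge2ahd^2 .$$
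Summing over both sweeps and using (8) with $O\ge0$ gives the first inequality.

By (8), $\nabla J(\varepsilon^k)=\nabla\mathcal L_k(\varepsilon^k)$. In a sweep with parameter $\bar\omega$, this gives
$$(\nabla J(\varepsilon^k))_j=\frac{2\alpha}{\bar\omega}d+2\alpha(w_j-\varepsilon_j^k)+r_j,\qquad r_j=(\nabla f_k)_j(\varepsilon^k)-\bar g.\tag{9}$$
All the points $w+sde_j$, $0\le s\le 1$, lie within distance $D_k$ of $\varepsilon^k$. By (3) and the Cauchy–Schwarz inequality, $|r_j|\le\Lambda D_k/\sqrt T$. Taking norms in (9) gives the second inequality. $\square$

Put $\Gamma=\|O\|_*+\alpha\|\varepsilon^0\|^2$. Since $0\le F\le\|O\|_*$, the values $J_k$ increase to a limit $l$, and
$$\alpha\|\varepsilon^k\|^2\le\Gamma,\qquad a\sum_{k\geq 0}D_k^2\le l-J_0\le\Gamma .\tag{10}$$

## 4. AN ESTIMATE INDEPENDENT OF THE DISCRETIZATION

### 4.1. Near-critical values

We replace the Łojasiewicz inequality by a bound on the set of values that $J$ takes where its gradient is small. The tool is the following result of real algebraic geometry [7, Prop. 29], which builds on [19].

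**Theorem 4.1.** *For each $m\geq 1$ there are constants $c_m,\nu_m$ with the following property. If $p$ is a real polynomial on $\mathbb R^m$ of degree at most $d$, with $d\geq1$, then $\{|x|\le1,\ p(x)\le1\}$ is a union of at most $c_md^{\nu_m}$ pieces, such that any two points of one piece are joined in $\{|x|\le1,\ p(x)\le2\}$ by a path of length at most $c_md^{\nu_m}$.*

These constants depend on the dimension. Lemma 2.1 allows us to work in a dimension that does not grow with $N$.

**Lemma 4.2.** *Let $M,R>0$ and suppose that $\|\mu\|_*,\|O\|_*\le M$. There are $C,\nu$, depending only on $\alpha,T,M,R$, such that for $0<s\le1$ the set*
$$\Sigma(s)=\{J(\varepsilon):\ \|\varepsilon\|\le R,\ \|\nabla J(\varepsilon)\|\le s\}$$
*is covered by at most $C(1+\log(1/s))^\nu$ intervals of length $s$.*

*Proof.* All constants below depend only on $\alpha,T,M,R$. We give $\mathbb C^N$ the Hermitian norm extending $\|\cdot\|$, and extend $J$ holomorphically. Put $b=2\sqrt TM$ and fix $\gamma>0$ such that
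$$b\gamma e^{10bR}\le\alpha R,\qquad4b^2\gamma e^{10bR}\le\alpha .\tag{11}$$

*Step 1: a subspace of bounded dimension.* Regard $D^nF(0)$ as a linear map $T_n:\mathbb R^N\to(\mathbb R^N)^{\otimes(n-1)}$, and define
$$Q=\sum_{n\ge1}(2b)^{-2n}T_n^*T_n .$$
By (2), $\operatorname{tr}Q\le M^2\sum_{n\geq1}4^{-n}\le M^2$. Let $\Pi$ be the spectral projection of $Q$ for the eigenvalues greater than $\gamma^2$, and let $\Pi^\perp=Id-\Pi$. Then
$$m:=\operatorname{rank}\Pi\le M^2/\gamma^2,\qquad\|T_n\Pi^\perp\|_*\le\gamma(2b)^n .$$
Summing the Taylor series of $F$ gives, for every $z\in\mathbb C^N$,
$$\|\Pi^\perp\nabla F(z)\|\le2b\gamma e^{2b\|z\|},\qquad\|\Pi^\perp\nabla^2F(z)\|_*\le4b^2\gamma e^{2b\|z\|}.\tag{12}$$

*Step 2: elimination of the other variables.* Let $x\in\Pi\mathbb C^N$ with $\|x\|<4R$. By (11) and (12), the map
$$\Psi_x(w)=\frac1{2\alpha}\Pi^\perp\nabla F(x+w)$$
sends the ball $\{w\in\Pi^\perp\mathbb C^N:\|w\|\le R\}$ into itself and is $\frac12$-Lipschitz there. Its fixed point $w(x)$ is the uniform limit of the iterates starting at $0$. Hence $w(x)$ is holomorphic in $x$, and real when $x$ is real.

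The function $f(x)=J(x+w(x))$ is thus holomorphic for $\|x\|<4R$, with
$$|f|\le M_1:=Me^{5bR}+25\alpha R^2.$$
Since $\Pi^\perp\nabla J(x+w(x))=0$, we have $\nabla f(x)=\Pi\nabla J(x+w(x))$.

Now let $\varepsilon$ be real with $\|\varepsilon\|\le R$ and $\|\nabla J(\varepsilon)\|\le s$. Write $x=\Pi\varepsilon$ and $w=\Pi^\perp\varepsilon$. Then $\|\Psi_x(w)-w\|\le s/(2\alpha)$, so $\|w-w(x)\|\le s/\alpha$. On the segment from $\varepsilon$ to $x+w(x)$ we therefore have $\|\nabla J\|\le(1+L/\alpha)s$. Consequently
$$\|\nabla f(x)\|\le Cs,\qquad|J(\varepsilon)-f(x)|\le Cs .\tag{13}$$
If $m=0$, this proves the lemma.

*Step 3: polynomial approximation.* Let $p$ be the Taylor polynomial of $f$ at $0$ of degree $d=1+\lceil\log_2(1/s)\rceil$. By Cauchy's estimates, the homogeneous term of degree $n$ of $f$ is bounded by $M_1(\|x\|/4R)^n$. Hence $|f-p|\le M_12^{-d}$ on the complex ball of radius $2R$, and $\|\nabla f-\nabla p\|\le M_12^{-d}/R$ on the ball of radius $R$.

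By (13), there is a constant $C_1$ such that $\Sigma(s)$ lies within distance $C_1s$ of $p(X)$, where
$$X=\{x\in\Pi\mathbb R^N:\ \|x\|\le R,\ \|\nabla p(x)\|\le C_1s\}.$$
Apply Theorem 4.1 to the polynomial $\|(\nabla p)(Rx)\|^2/(C_1s)^2$. It splits $X$ into at most $c_m(2d)^{\nu_m}$ pieces. Integrating $\nabla p$ along the connecting paths shows that $p$ oscillates by at most $\sqrt2\,C_1sR\,c_m(2d)^{\nu_m}$ on each piece. Thus $\Sigma(s)$ is covered by $Cd^{2\nu_m}$ intervals of length $s$. Since $m\le M^2/\gamma^2$, the lemma follows. $\square$

### 4.2. Length of the monotonic sequences

**Theorem 4.3.** *Suppose that $\|\mu\|_*,\|O\|_*,\|\varepsilon^0\|\le M$. There are $C,\nu$, depending only on $\alpha,T,M,\delta,\eta$, such that every monotonic sequence satisfies, for all $K\ge2$,*
$$\sum_{k=0}^{K-1}\Big(\|\varepsilon^{k+1}-\varepsilon^k\|+\|\nabla J(\varepsilon^k)\|\Big)\le C(\log K)^\nu .$$
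*In particular,*
$$\min_{k<K}\|\nabla J(\varepsilon^k)\|\le C\,\frac{(\log K)^\nu}{K}.\tag{14}$$

*Proof.* By (7), it suffices to bound $\sum_{k<K}D_k$. By (10), the sequence stays in the ball of radius $R=(M^2+M/\alpha)^{1/2}$. We use Lemma 4.2 with this radius. For $n\ge0$, let
$$I_n=\{k:\ 2^{-n-1}<\lambda D_k\le2^{-n}\}.$$

By (7), the values $J_k$ with $k\in I_n$ belong to $\Sigma(2^{-n})$ and are at least $a4^{-n-1}/\lambda^2$ apart. An interval of length $2^{-n}$ thus contains at most $C2^n$ of them. It follows that
$$\#I_n\le C2^n(1+n)^\nu,\qquad\sum_{k\in I_n}D_k\le C(1+n)^\nu .$$

The indices with $\lambda D_k>1$ contribute at most $\lambda\sum_kD_k^2\le\lambda\Gamma/a$. The indices $k<K$ with $\lambda D_k\le1/K$ contribute at most $1/\lambda$. Every other index lies in some $I_n$ with $n\le\log_2K$. Summing over these $n$ proves the theorem, with $\nu+1$ in place of $\nu$. $\square$

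## 5. LINEAR RATE OF CONVERGENCE

### 5.1. An error bound

Both linear rates will be deduced from the property
$$\#\mathcal C\le n_0,\qquad\operatorname{dist}(\varepsilon,\mathcal C)\le\kappa\|\nabla J(\varepsilon)\|\quad\text{for all }\varepsilon\in\mathbb R^N.\tag{15}$$
Deriving a linear rate from such a bound is classical [12].

**Lemma 5.1.** *Assume (15), and put $\sigma=\min\big(\frac12,\frac{2a}{L\kappa^2\lambda^2}\big)$ and $q=\sqrt{1-\sigma}$. Every monotonic sequence converges to some $\varepsilon^\infty\in\mathcal C$, and*
$$\|\varepsilon^k-\varepsilon^\infty\|\le c\,q^k\tag{16}$$
*with $c$ depending on the sequence. Moreover, for $0<s\le1$,*
$$\#\{k:\|\nabla J(\varepsilon^k)\|>s\}\le C\,(1+\log(1/s)),\tag{17}$$
*where $C$ depends only on $n_0,\sigma,a,\lambda$ and an upper bound for $\Gamma$.*

*Proof.* Taylor's formula at a critical point nearest to $\varepsilon$ gives $\operatorname{dist}(J(\varepsilon),J(\mathcal C))\le\frac12L\kappa^2\|\nabla J(\varepsilon)\|^2$. By (7),
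$$J_{k+1}-J_k\ge\sigma\operatorname{dist}(J_k,J(\mathcal C)).\tag{18}$$
Hence $l\in J(\mathcal C)$. For large $k$ the distance in (18) equals $l-J_k$, so $l-J_{k+1}\le q^2(l-J_k)$. Since $aD_k^2\le l-J_k$, we obtain $D_k=O(q^k)$. This gives (16), and the limit is critical by (7).

To prove (17), fix a critical value $v$. Consider the indices counted in (17) for which $v$ is a critical value nearest to $J_k$. They satisfy $|J_k-v|\le l-J_k\le\Gamma$. By (7), their values $J_k$ are at least $as^2/\lambda^2$ apart, so at most $1+2\lambda^2/a$ of them satisfy $|J_k-v|\le s^2$. By (18), for each $t>0$ at most $1+4/\sigma$ of them satisfy $t<|J_k-v|\le2t$. Sum over $t=2^ns^2\le\Gamma$, $n\geq0$, and then over $v$. $\square$

If $J$ is Morse, then (15) holds for some $n_0$ and $\kappa$. Indeed, $\mathcal C$ is then compact and discrete. The inequality holds near $\mathcal C$ because the Hessians are invertible, and near infinity by (4). On the remaining compact set, $\|\nabla J\|$ has a positive lower bound.

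### 5.2. Dipoles with finite spectrum

We use the power series form of Schanuel's conjecture, proved in [2].

**Theorem 5.2** (Ax). *Let $m\ge1$, and let $y_1,\dots,y_m\in\mathbb C[[t]]$ have zero constant terms and be linearly independent over $\mathbb Q$. Then the field $\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.*

If $\mu$ has finite spectrum, then $e^{ihx\mu}$ is a finite sum of scalar exponentials times spectral projections. Therefore
$$F(\varepsilon)=\sum_{\xi\in\Xi}c_\xi\, e^{i\xi\cdot\varepsilon}\tag{19}$$
for a finite set $\Xi\subset\mathbb R^N$ and complex numbers $c_\xi$.

**Lemma 5.3.** *Let $F$ have the form (19). The following sets are discrete:*

1. *for each fixed $\alpha\ne0$, the set $\{z\in\mathbb C^N:\nabla F(z)=2\alpha z\}$;*
2. *the set of pairs $(z,\alpha)\in\mathbb C^N\times(\mathbb C\setminus\{0\})$ such that*
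$$\nabla F(z)=2\alpha z,\qquad\det(\nabla^2F(z)-2\alpha Id)=0 .$$

*Proof.* Both are complex analytic sets. A complex analytic set that is not discrete has a regular point of positive dimension, and so contains a nonconstant holomorphic curve. It is therefore enough to show that any holomorphic germ $t\mapsto(z(t),\alpha(t))$ satisfying the equations is constant. In case 1, $\alpha(t)$ is constant by assumption.

Put $y_\xi(t)=i\xi\cdot(z(t)-z(0))$, the product being extended bilinearly. Let $\mathbb K$ be the field of meromorphic germs generated over $\mathbb C$ by the $e^{y_\xi}$, $\xi\in\Xi$. By (19), all entries of $\nabla F(z(t))$ and $\nabla^2F(z(t))$ belong to $\mathbb K$.

In case 2, $2\alpha(t)$ is a root of the characteristic polynomial of a matrix over $\mathbb K$. So in both cases $\alpha(t)$ is algebraic over $\mathbb K$. The components of
$$z(t)=\frac{\nabla F(z(t))}{2\alpha(t)}$$
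are then algebraic over $\mathbb K$, and so are all the $y_\xi$.

Choose among the $y_\xi$ a basis $y_1,\dots,y_m$ of their span over $\mathbb Q$. Each $e^{y_\xi}$ is algebraic over $\mathbb C(e^{y_1},\dots,e^{y_m})$. Hence $y_1,\dots,y_m$ are algebraic over this field too, and $\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at most $m$.

Theorem 5.2 forces $m=0$. Then $\mathbb K=\mathbb C$, and $\alpha(t)$ and $z(t)$, being algebraic over $\mathbb C$, are constant. $\square$

**Theorem 5.4.** *Suppose that $\mu$ has finite spectrum, which holds in particular when $\dim\mathcal H<\infty$. Fix $N$ and all the data except $\alpha$.*

1. *For every $\alpha>0$, the functional $J$ has finitely many critical points.*
2. *There is a set $E\subset(0,\Lambda]$, with $E\cap[\alpha_0,\infty)$ finite for every $\alpha_0>0$, such that $J$ is Morse for every positive $\alpha\notin E$.*
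3. *For such $\alpha$ and all admissible $\delta,\eta$, there is $q<1$ such that every monotonic sequence converges to a critical point $\varepsilon^\infty$ with $\|\varepsilon^k-\varepsilon^\infty\|=O(q^k)$.*

*Proof.* The set $\mathcal C$ is compact, and it is discrete by Lemma 5.3. This proves the first claim.

Let $E$ be the set of $\alpha>0$ for which $J$ is not Morse. By Section 2, $E\subset(0,\Lambda]$. Consider the pairs $(\varepsilon,\alpha)$ such that $\alpha\in[\alpha_0,\Lambda]$ and $\varepsilon$ is a degenerate critical point. They form a closed set, which is bounded by (4) and discrete by Lemma 5.3. It is therefore finite, which proves the second claim. The third follows from Section 5.1. $\square$

The set $E$ does not depend on $\delta$, $\eta$ or the initial field. It may depend on $N$. Excluding countably many values of $\alpha$ gives linear convergence for all $N$ at once, with a ratio that may depend on $N$.

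### 5.3. A ratio independent of the time step

We now fix any $\alpha>0$ and allow any bounded $\mu$. We assume that $H_0+V$ is essentially self-adjoint on $D(H_0)\cap D(V)$, with closure $H$. This is automatic if $V$ is bounded.

We first place all the discrete problems and their limit in the real space $L^2(0,T)$. Let $\overline{\mathbb N}=\{1,2,\dots\}\cup\{\infty\}$, with its usual compact topology. For finite $N$, put $S=P(0)$ and
$$W_N=S^N,\qquad\mu_N(t)=S^{-j}A^{-1}\mu AS^j\quad\text{for }jh\le t<(j+1)h .$$
Put also $W_\infty=e^{-iTH}$ and $\mu_\infty(t)=e^{itH}\mu e^{-itH}$. The Trotter–Chernoff product formula [8, Sect. III.5] states that $S^j\to e^{-itH}$ strongly when $h\to0$ and $jh\to t$. Hence $W_N\to W_\infty$ and $\mu_N(t)\to\mu_\infty(t)$ strongly.

For $N\in\overline{\mathbb N}$ and $u\in L^2(0,T)$, let $U$ be the unitary solution of
$$U'=iu(t)\mu_N(t)U,\qquad U(0)=Id.$$
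Write $\langle X\rangle=\langle\psi_{init}|X|\psi_{init}\rangle$, and define
$$m(t)=U(t)^*\mu_N(t)U(t),\qquad B=U(T)^*W_N^*OW_NU(T),\qquad\mathcal J_N(u)=\langle B\rangle-\alpha\|u\|^2 .$$
The Dyson series shows that $\mathcal J_N$ is smooth.

For finite $N$, identify $\mathbb R^N$ isometrically with the step functions, and let $\bar u$ be the orthogonal projection of $u$ onto them. Since $P(x)=S\exp(ihxA^{-1}\mu A)$, induction gives $S^jU(jh)\psi_{init}=\psi_j^{\bar u}$. Therefore
$$\mathcal J_N(u)=J(\bar u)-\alpha\|u-\bar u\|^2.\tag{20}$$
In particular, $\mathcal J_N$ and $J$ have the same critical points, and the same gradient at every step function.

For a direction $v\in L^2(0,T)$, put $Z(t)=\int_0^tv(s)m(s)\,ds$. The derivatives of $U(t)$, $m(t)$ and $B$ in this direction are $iU(t)Z(t)$, $i[m(t),Z(t)]$ and $i[B,Z(T)]$. The gradient $G$ and the Hessian $\mathsf H$ of $\mathcal J_N$ are thus
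$$G(t)=\langle i[B,m(t)]\rangle-2\alpha u(t),\tag{21}$$
$$(\mathsf Hv)(t)=-\langle[[B,Z(T)],m(t)]\rangle-\langle[B,[m(t),Z(t)]]\rangle-2\alpha v(t).\tag{22}$$
By Jacobi's identity, (22) can also be written
$$(\mathsf Hv)(t)=-\langle[[B,m(t)],Z(T)]\rangle+\langle[B,[m(t),Z(T)-Z(t)]]\rangle-2\alpha v(t).\tag{23}$$
The operator $\mathsf H+2\alpha Id$ has an integral kernel bounded by $8\|O\|_*\|\mu\|_*^2$. So $\mathsf H$ is a self-adjoint Fredholm operator.

We let one datum $p$ vary in an open subset $\mathcal P$ of a real Banach space. There are two cases:

* **(I)** $\mathcal P=\mathcal H\setminus\{0\}$ and $\psi_{init}=p/\|p\|$;
* **(II)** $\mathcal P$ is the space of bounded self-adjoint operators and $O=p$.

The positivity of $O$ plays no role in the next three lemmas.

**Lemma 5.5.** *Let $N_n\to N$ in $\overline{\mathbb N}$ and $p_n\to p$ in $\mathcal P$. Denote by $G_n,\mathsf H_n$ the gradient and Hessian at $(N_n,p_n,u_n)$.*

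1. *If $u_n\rightharpoonup u$ weakly, then $G_n+2\alpha u_n\to G+2\alpha u$ in $L^2$ and $\mathsf H_n\to\mathsf H$ in operator norm.*
2. *If $G_n\to0$, then a subsequence of $(u_n)$ converges strongly to a critical point of $\mathcal J_N$ for the datum $p$.*

*Proof.* Fix $\varphi\in\mathcal H$ and set
$$r_n(t)=\int_0^tu_n(\mu_{N_n}-\mu_N)U\varphi\,ds+\int_0^t(u_n-u)\mu_NU\varphi\,ds .$$
The first term tends to zero by the Cauchy–Schwarz inequality and dominated convergence. The second does so because $v\mapsto\int_0^tv\mu_NU\varphi\,ds$ is a Hilbert–Schmidt, hence compact, operator. The functions $r_n$ are also uniformly bounded.

The difference $\zeta_n=(U_n-U)\varphi$ satisfies $\zeta_n(t)=ir_n(t)+i\int_0^tu_n\mu_{N_n}\zeta_n\,ds$. Gronwall's lemma gives
$$\|\zeta_n(t)\|\le\|r_n(t)\|+C\|r_n\|_{L^2(0,T;\mathcal H)}\to0 .$$
Thus $U_n(t)\to U(t)$ strongly. The adjoints converge strongly as well, by unitarity, and so do $m_n(t)$ and $B_n$. The first term of (21) and the kernel in (22) then converge pointwise and boundedly, hence in $L^2$. This proves the first claim.

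If $G_n\to0$, then $(u_n)$ is bounded by (21). Along a subsequence with $u_n\rightharpoonup u$, the first claim gives $2\alpha u_n\to G+2\alpha u$ strongly. Hence $G=0$ and $u_n\to u$. $\square$

**Lemma 5.6.** *For every $N\in\overline{\mathbb N}$, the differential of $(u,p)\mapsto G$ is onto at every point.*

*Proof.* Its range contains that of $\mathsf H$, so it is closed. Let $v$ be orthogonal to the range. Then $\mathsf Hv=0$, and the derivative with respect to $p$ of $\langle i[B,Z(T)]\rangle$ vanishes.

In case (I), this means that $\psi_{init}$ is a critical point of the Rayleigh quotient of the self-adjoint operator $i[B,Z(T)]$, and hence an eigenvector. The first term of (22) then vanishes, and $|v(t)|\le C\int_0^t|v|$.

In case (II), $B$ ranges over all bounded self-adjoint operators as $O$ does. Hence $\langle[Y,Z(T)]\rangle=0$ for every bounded self-adjoint $Y$, and by linearity for every bounded $Y$. The first term of (23) then vanishes, and $|v(t)|\le C\int_t^T|v|$.

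In both cases Gronwall's lemma gives $v=0$. $\square$

**Lemma 5.7.** *The set $\mathcal G$ of data $p$ for which $\mathcal J_N$ is Morse for every $N\in\overline{\mathbb N}$ is open and dense in $\mathcal P$.*

*Proof.* Let $\mathcal G_N$ be the corresponding set for a single $N$. Lemma 5.5 and the compactness of $\overline{\mathbb N}$ show that the complements of $\mathcal G_N$ and of $\mathcal G$ are closed. By Baire's theorem, it remains to prove that each $\mathcal G_N$ is dense.

Fix $N$ and $p$. The zero set of $G(\cdot,p)$ is compact by Lemma 5.5. At each zero, Lemma 5.6 provides finitely many parameter directions whose images span the cokernel of $\mathsf H$. Surjectivity is an open condition. Hence there is a finite-dimensional space $\mathcal E$ of directions such that
$$(u,e)\in L^2\times\mathcal E\longmapsto G(u,p+e)$$
has a surjective differential at all its zeros with $e=0$. By Lemma 5.5, the same holds at all its zeros with $\|e\|<r$, for some $r>0$.

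These zeros form a second countable smooth manifold of dimension $\dim\mathcal E$, since $\mathsf H$ has index zero. The differential of its projection onto $\mathcal E$ has kernel $\ker\mathsf H\times\{0\}$. So $p+e\in\mathcal G_N$ whenever $\|e\|<r$ and $e$ is a regular value of this projection. By Sard's theorem, such $e$ exist arbitrarily close to $0$. $\square$

**Theorem 5.8.** *Let $\alpha>0$, and let $H_0+V$ be essentially self-adjoint. Fix $\delta$, $\eta$ and all the data except $N$ and $\psi_{init}$. For $\psi_{init}$ in an open dense subset of the unit sphere, the following hold.*

1. *There is $q<1$ such that, for every $N\ge1$, every monotonic sequence converges to a critical point $\varepsilon^\infty$ with $\|\varepsilon^k-\varepsilon^\infty\|=O(q^k)$. The implied constant depends on the sequence.*
2. *For each $R$ there is $C$ such that, for every $N\ge1$, every monotonic sequence with $\|\varepsilon^0\|\le R$ and every $s\in(0,1]$,*
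$$\#\{k:\|\nabla J(\varepsilon^k)\|>s\}\le C(1+\log(1/s)).$$

*If $\psi_{init}$ is fixed instead, the same conclusions hold for $O$ in an open dense subset, for the operator norm, of the bounded nonnegative operators.*

*Proof.* In case (I), $\mathcal G$ is invariant under positive scaling, so its intersection with the sphere is open and dense there. In case (II), the cone of nonnegative operators is the closure of its interior, so its intersection with $\mathcal G$ is open and dense in the cone.

Fix such a datum $p\in\mathcal G$. Let $G_N$ and $\mathcal C_N$ denote the gradient and the critical set of $\mathcal J_N$. The constants $a,\lambda,L$ do not depend on $N$. By Lemma 5.1, it is enough to prove (15) with $n_0$ and $\kappa$ independent of $N$.

Let $N\in\overline{\mathbb N}$ and $u\in\mathcal C_N$, with Hessian $\mathsf H$. By Lemma 5.5, there is a ball $\mathcal B_u$ centered at $u$ on which
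$$w\longmapsto w-\mathsf H^{-1}G_{N'}(w)\tag{24}$$
is $\frac12$-Lipschitz for all $N'$ in a neighborhood of $N$. In particular, $G_{N'}$ has at most one zero in $\mathcal B_u$. Each $\mathcal C_N$ is therefore compact and discrete, hence finite. For large $N'$, Lemma 5.5 shows that the balls $\mathcal B_u$, $u\in\mathcal C_\infty$, cover $\mathcal C_{N'}$. Then $\#\mathcal C_{N'}\le\#\mathcal C_\infty$, which gives a uniform $n_0$.

If there were no uniform $\kappa$, then by (20) there would be finite $N_n$ and fields $u_n$ such that
$$\|G_{N_n}(u_n)\|<\tfrac1n\operatorname{dist}(u_n,\mathcal C_{N_n}).\tag{25}$$
By (4), the sets $\mathcal C_{N_n}$ and then the fields $u_n$ are uniformly bounded, so $G_{N_n}(u_n)\to0$. After extraction, $N_n\to N$ and $u_n\to u\in\mathcal C_N$.

For large $n$, the closed ball with center $u_n$ and radius $2\|\mathsf H^{-1}\|_*\|G_{N_n}(u_n)\|$ lies in $\mathcal B_u$. The contraction (24), with $N'=N_n$, maps this ball into itself. The ball therefore contains a point of $\mathcal C_{N_n}$, which contradicts (25). $\square$

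## 6. SHARPNESS OF THE RESULTS

### 6.1. Exceptional values of $\alpha$

Take $\mathcal H=\mathbb C^2$, $H_0=V=0$, $T=N=1$ and
$$\mu=\frac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad O=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\psi_{init}=\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix}.$$
Then $J(x)=1-\cos x-\alpha x^2$ and $\Lambda=1$.

**Proposition 6.1.** *For this system there is a positive sequence $\alpha_n\to0$ with the following property. If $\alpha=\alpha_n$, $\eta=0$ and $0<\delta\le\alpha_n$, then some monotonic sequence satisfies $|\varepsilon^k-\varepsilon^\infty|\ge c/(k+1)$ for all $k$, with $c>0$.*

*Proof.* For $n\ge1$, let $x_n\in(2\pi n,2\pi n+\pi/2)$ solve $\tan x=x$, and put $\alpha_n=\frac12\cos x_n$. For $\alpha=\alpha_n$ we have $J'(x_n)=J''(x_n)=0$, $J'''(x_n)<0$ and $|J'''|\le1$. Hence $-t^2/2\le J'(x_n+t)<0$ for small $t>0$.

By (9), $J'(\varepsilon^k)=\beta_k(\varepsilon^{k+1}-\varepsilon^k)$ with $\beta_k\ge2\alpha/\delta-1\ge1$. Put $t_k=\varepsilon^k-x_n$ and start from a small $t_0>0$. Then $t_k-t_k^2/2\le t_{k+1}\le t_k$. The limit is critical, so it equals $x_n$. Finally $1/t_{k+1}\le1/t_k+1$, which gives the claim. $\square$

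### 6.2. A dipole with continuous spectrum

Take $\Omega=(-\pi/2,\pi/2)^3$, $\mathcal H=L^2(\Omega)$, $H_0=-\Delta$ with Dirichlet conditions, $V=0$, $T=2\pi$ and $N=2$. We perturb a rotation-invariant functional, the source of degeneracy pointed out in [5].

**Proposition 6.2.** *There are a polynomial dipole $\mu$, a state $\psi_{init}$ and $\alpha_1>0$ such that the following hold for every $\alpha\in(0,\alpha_1)$ and all admissible $\delta,\eta$.*

1. *There are $c>0$, a field $\varepsilon^0$ and uniformly bounded observables $O_K$, $K\geq1$, such that every monotonic sequence for $O_K$ starting at $\varepsilon^0$ satisfies $\min_{k<K}\|\nabla J(\varepsilon^k)\|\ge c/K$.*
2. *For one observable, independent of $\alpha$, some monotonic sequence satisfies $\operatorname{dist}(\varepsilon^k,\mathcal C)\ge c/(k+1)$ for all $k$, with $c>0$.*

Thus (14) is optimal up to the logarithm, and the linear convergence in Theorem 5.4 can fail for all small $\alpha$ without the spectral assumption.

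*Proof. Construction.* Here $h=\pi$. Inspecting the Dirichlet eigenfunctions shows that $(A^2\varphi)(z)=-\varphi(-z)$. Choose $A\psi_{init}$ to be the constant $|\Omega|^{-1/2}$. For $w\in L^2(\Omega)$, take $O=|\varphi\rangle\langle\varphi|$ with $\varphi=|\Omega|^{1/2}A^3\bar w$. Writing $\varepsilon=(x,y)$, we obtain
$$F(x,y)=\Big|\int_\Omega w(z)\,e^{i\pi(x\mu(z)+y\mu(-z))}dz\Big|^2 .$$

Let $\mu(z)=\ell(z_1+z_2^2-1)$. On $\{z_2>0\}$, the map $(z_1,z_2)\mapsto(\pi\mu(z),\pi\mu(-z))$ is a diffeomorphism onto an open set. For large $\ell$, this set contains any prescribed disc centered at $0$. By a change of variables, we can thus realize $F=|f|^2$ for every $f$ whose Fourier transform is smooth and supported in that disc, with $\|O\|_*\le C\|\hat f\|_\infty^2$.

Let $(r,\vartheta)$ be the polar coordinates of $(x,y)$. Multiply the Fourier transform of $r^2e^{-r^2}$ by a wide smooth radial cutoff. This gives a real radial function $g$, arbitrarily close to $r^2e^{-r^2}$ in the Schwartz topology, with $\hat g$ smooth and compactly supported. Put $\rho=g^2$.

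The function $r^4e^{-2r^2}$ has a unique maximum on $[0,\infty)$, at $r=1$, and it is nondegenerate. Hence we can fix $g$ and $\alpha_1$ so that, for $0<\alpha<\alpha_1$, the function
$$\phi(r)=\rho(r)-\alpha\pi r^2$$
has a unique maximizer $r_*\in(\frac12,\frac32)$, with $\phi''(r_*)<0$ and $\rho(r_*)>0$. Set $\varepsilon^*=(r_*,0)$.

We take $f=g(r)p(y)$, where $p$ is a real trigonometric polynomial of degree at most $4$. One value of $\ell$ serves for all such $p$, and
$$J=\rho(r)p(y)^2-\alpha\pi r^2,\qquad\partial_\vartheta J=2x\rho(r)p(y)p'(y).\tag{26}$$

*Proof of 1.* Let $p=1+\tau\sin y$ with $0<\tau\le\frac12$, and let $\varepsilon^0=\varepsilon^*$. Then $\sup J-J_0\le3\tau\max\rho$. By (10) and the Cauchy–Schwarz inequality,
$$\|\varepsilon^k-\varepsilon^*\|^2\le3K\tau\max\rho/a\qquad(k\le K).$$
Take $\tau=c_0/K$ with $c_0$ small. These iterates then stay in a fixed small ball around $\varepsilon^*$, on which (26) gives $\partial_\vartheta J\ge c\tau$. The claim follows.

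*Proof of 2.* Let $p=1-\sin^4y$. The only global maximizers of $J$ are $\pm\varepsilon^*$. Put $\Delta=\max J-J$. Near $\varepsilon^*$,
$$\Delta\le C\big((r-r_*)^2+y^4\big),\qquad\partial_rJ=\phi'(r)+O(y^4).$$
Since $\phi''(r_*)\neq0$, it follows that $\Delta\le C(\|\nabla J\|^2+y^4)$ there. Write $\varepsilon^k=(x_k,y_k)$ and $\Delta_k=\Delta(\varepsilon^k)$. By (7), there are $c_1\in(0,1)$ and $C_1$ such that, whenever $\varepsilon^k$ is near $\varepsilon^*$,
$$\Delta_{k+1}\le(1-c_1)\Delta_k+C_1y_k^4,\qquad aD_k^2\le\Delta_k .\tag{27}$$

Start near $\varepsilon^*$ on the circle $r=r_*$, with $y_0>0$. Then $\Delta_0\le C_2y_0^4$ for a constant $C_2\ge2C_1/c_1$ independent of $y_0$. As $y_0\to0$, the set $\{\Delta\le\Delta_0\}$ shrinks to $\{\pm\varepsilon^*\}$, and all steps are bounded by $\sqrt{\Delta_0/a}$. For small $y_0$, the whole sequence therefore stays as close to $\varepsilon^*$ as we wish.

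Suppose that $y_k>0$ and $\Delta_k\le C_2y_k^4$. By (27), $|y_{k+1}-y_k|\le C_3y_k^2$ with $C_3=\sqrt{C_2/(a\pi)}$. Since $y_k$ is uniformly small, we obtain $y_{k+1}>0$ and
$$\Delta_{k+1}\le(1-c_1/2)\,C_2y_k^4\le C_2y_{k+1}^4 .$$
By induction these bounds hold for all $k$. Thus $1/y_{k+1}\le1/y_k+2C_3$, and $y_k\ge c/(k+1)$. By (26), every critical point near $\varepsilon^*$ has $y=0$, which proves the claim. $\square$

## APPENDIX: THE EXPLICIT SCHEME

Sections 4 and 5 use the schemes only through (7). We check these inequalities for the explicit scheme of [13], following the appendix of [15].

This scheme performs the same two sweeps. In the notation of the proof of Lemma 3.1, each increment is now the Newton step
$$d=-\frac{\ell'(0)}{\ell''(0)},\qquad\ell(x)=\frac1h\mathcal L_k(w+xe_j).$$
Put $\beta=h\|\mu\|_*^2\|O\|_*$ and assume $\alpha>3\beta$, as in [15]. By (3), $|\ell''+2\alpha|\le2\beta$. Taylor's formula then gives
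$$\ell(d)-\ell(0)\ge-\ell''(0)d^2-(\alpha+\beta)d^2\ge(\alpha-3\beta)d^2 .$$
We also have $|(\nabla\mathcal L_k(w))_j|=|\ell'(0)|\le2(\alpha+\beta)|d|\le3\alpha|d|$. Repeating the proof of Lemma 3.1, with $(\nabla f_k)_j(w)$ in place of $\bar g$ in the gradient estimate, gives (7) with
$$a=\frac{\alpha-3\beta}2,\qquad\lambda=5\alpha+\Lambda .$$

Theorem 5.4 therefore holds for the explicit scheme when $\alpha>3\beta$. Theorems 4.3 and 5.8 hold uniformly over all time steps such that $\alpha-3\beta\ge\gamma_0>0$, with constants that also depend on $\gamma_0$.
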